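# Multistage Stochastic Steiner Forest with Non-Uniform Inflation: One Logarithm per Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Steiner tree and Steiner forest in $k$-stage stochastic optimization with *non-uniform inflation*. Each edge of an undirected $n$-vertex graph has $k$ unrelated positive prices, one per stage. An explicitly given scenario tree describes how the demand is revealed, and the edges bought by the last stage must connect it. Let $\lambda$ be the largest factor by which the price of an edge rises. Gupta, Hajiaghayi and Kumar (APPROX 2007) gave a poly-logarithmic approximation for two-stage Steiner tree, and left open both Steiner forest and the case of more stages.

For every fixed $k\ge2$, we give a randomized polynomial-time algorithm for $k$-stage Steiner forest with expected ratio $O(\log^{k-2}\lambda\cdot\log\log\lambda\cdot\log^3 n)$. It rounds the natural linear program, and each stage looks only at its own fractional purchase. That the rounded purchases fit together follows from a path-following argument in the style of Sperner's lemma.

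For every fixed $k\ge3$, the exponent $k-2$ is optimal, even for Steiner tree. Unless $NP\subseteq BPP$, no ratio $O(\log^{k-2-\varepsilon}\lambda\cdot\log^C n)$ is achievable for any constants $\varepsilon\in(0,1)$ and $C$. When $\lambda$ is unrestricted, three stages are already as hard as the minimization version of Label Cover.

## 1 Introduction

This paper is about building a network while a forecast gradually improves. *We may buy edges on Monday, Tuesday, Wednesday, and so on for $k$ days. Each day has its own price list, known in advance. Every morning we learn more about the demand, and on the last day we learn it exactly and must have it connected. How much does each additional day add to the difficulty of planning?*

Formally, we are given a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices, positive rational costs $c_1,\dots,c_k$ on the edges, and a *scenario tree*. The root of the tree is at level $1$ and all its leaves are at level $k$. A node $v$ has level $j(v)$ and probability $p_v$. The root has probability $1$, and the probabilities of the children of $v$ sum to $p_v$. Each leaf $\omega$ carries a set $D_\omega$ of vertex pairs.

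A solution buys a set $F_v\subseteq E$ at every node $v$. For each leaf $\omega$, the edges bought on the path from the root to $\omega$ must connect every pair in $D_\omega$. The objective is the expected cost
$$\sum_v p_v\,c_{j(v)}(F_v).$$
This is *$k$-stage stochastic Steiner forest*. In the *Steiner tree* case, the pairs of each $D_\omega$ share a vertex. We write
$$\lambda=\max\Big\{4,\ \max_{e\in E,\ i<j}c_j(e)/c_i(e)\Big\}.$$
Throughout, $k$ is a constant, the scenario tree is listed in the input, and logarithms are to base $2$.

When the cost functions are multiples of one another, the $k$-stage tree problem has an $O(k)$-approximation [12, 14]. For unrelated costs, Gupta, Hajiaghayi and Kumar [9] gave an $O(\log^2(\min(N,\lambda))\log^4n\log\log n)$-approximation for two-stage Steiner tree with $N$ scenarios. They asked for similar guarantees for Steiner forest and for $k$ stages. They also asked whether the dependence on $\lambda$ and $N$ can be avoided. We know of no earlier poly-logarithmic guarantee for any $k\ge3$.

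We show that each stage after the second costs one factor of $\log\lambda$, and that these factors are necessary.

**Theorem 1 (Main Theorem).** *For every fixed $k\ge2$, there is a randomized polynomial-time algorithm for $k$-stage stochastic Steiner forest with non-uniform inflation. Its output is always feasible, and its expected cost is*
$$O\big(\log^{k-2}\lambda\cdot\log\log\lambda\cdot\log^3n\big)$$
*times the optimum of the natural LP relaxation.*

The ratio does not depend on the number of scenarios. Our main interest is in $k\ge3$, and we have not tried to optimize the power of $\log n$. The power of $\log\lambda$ cannot be lowered.

**Theorem 2 (Hardness).** *Fix $k\ge3$, $\varepsilon\in(0,1)$ and $C>0$. Unless $NP\subseteq BPP$, $k$-stage stochastic Steiner tree has no polynomial-time algorithm with*

**(a)** *ratio $O(\log^{k-2-\varepsilon}\lambda\cdot\log^Cn)$, or*

**(b)** *ratio $O(\log^{k-2-\varepsilon}n)$, even when all costs are integers between $1$ and $n$.*

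For polynomially bounded integer costs, the best achievable ratio therefore lies between $\log^{k-2-o(1)}n$ and $\log^{k+1+o(1)}n$, assuming $NP\not\subseteq BPP$. Without a bound on the inflation, poly-logarithmic approximability ends at the third stage.

**Theorem 3.** *For every fixed $k\ge3$ and $\varepsilon>0$, $k$-stage stochastic Steiner tree with unrestricted $\lambda$ has no deterministic polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation, unless $NP\subseteq DTIME(n^{\operatorname{polylog}n})$.*

Finally, the analysis of the LP is tight up to a power of $\log\log\lambda$, with no complexity assumption.

**Theorem 4.** *For every fixed $k\ge3$, there are Steiner tree instances with arbitrarily large $\lambda$ and $n\le\operatorname{polylog}\lambda$ on which the natural LP has integrality gap $\Omega((\log\lambda/\log\log\lambda)^{k-2})$.*

All three lower bounds hold in a restricted setting. There is a common root, and the price of each edge changes at most once, by the same factor $\lambda$.

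**Our Techniques.** We obtain Theorem 1 from a statement that does not mention scenarios. Suppose that $k$ parties, with different prices, jointly own a fractional network. Each must round its own share without seeing the other shares or the demands.

**Definition 5 (Stagewise Rounding).** *Vectors $x_1,\dots,x_k\in\mathbb R_{\ge0}^E$* connect *two distinct vertices $s,t$ if every $s$–$t$ cut has capacity at least $1$ under $x_1+\dots+x_k$. An* $\alpha$-stagewise rounding *for $(G,c_1,\dots,c_k)$ is a random tuple of maps $\Phi_1,\dots,\Phi_k:\mathbb R^E_{\ge0}\to2^E$ with two properties.*

**(a)** *For every outcome, if $x_1,\dots,x_k$ connect $s$ and $t$, then $\Phi_1(x_1)\cup\dots\cup\Phi_k(x_k)$ contains an $s$–$t$ path.*

**(b)** *For every $j$ and $x$, we have $\mathbf E[c_j(\Phi_j(x))]\le\alpha\,(c_j\cdot x)$.*

For a covering problem, each party can round at threshold $1/k$, since one party suffices to satisfy a constraint. A path is different: it may alternate among all $k$ parties, and all of them must choose the same path.

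We give a path a *scale* in $\mathbb Z^k$, with one coordinate for the logarithm of each party's expense. A cut argument shows that at every relevant scale *some* party has enough fractional mass near $s$ to pay for its part of a path. We color the scale with that party. The door-to-door proof of Sperner's lemma then yields a walk from very small scales to large ones, along which *all* $k$ colors are always nearby. At each step, the parties therefore buy complementary parts of one common path. The walk may go up and down, and it is used only in the analysis.

The exponent $k-2$ arises in both directions from a grid of dimension $k-1$ and side about $\log\lambda$. For the algorithm, fixing one coordinate of the scale leaves such a grid. We cover it by $O(\log^{k-2}\lambda)$ chains and pay only a poly-logarithmic factor per chain. For the lower bounds, we use an antichain in such a grid. Scenarios whose probability sequences are incomparable can be given private edges.

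### 1.1 Related Work

**Stochastic Problems.** Two-stage Steiner tree with uniform inflation was studied by Immorlica et al. [15] and Gupta et al. [11]. Gupta and Kumar [10] gave a constant-factor approximation for the forest version. Swamy and Shmoys [23] handle multistage covering problems with non-uniform costs, and show how to solve their LPs by sampling.

The closest work is [9], which also treats two-stage distributions given by a sampling oracle. It proves $\Omega(\log\log n)$ hardness. It also announces Label Cover hardness when the second-stage costs may depend on the scenario. Our reduction shows that a third stage can imitate this dependence even though all prices are known in advance.

**Buy-at-Bulk and Cost-Distance Problems.** The algorithm of [9] builds on the junction trees of Chekuri et al. [2] for non-uniform buy-at-bulk. Chekuri and Jain [3] rounded the natural LP for that problem. Gholami and Hajiaghayi [8] recently obtained the tight $O(\log h)$ bound for this LP with $h$ requests, by connecting centers at geometrically spaced levels. These problems have one cost shared by all requests and one paid by each request separately. A scenario tree has $k$ levels of sharing. Combining several cost functions into one metric per scale is a familiar device; see Haeupler, Hershkowitz and Zuzic [13].

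**Clustering and Fixed Points.** Our centers come from the random shifts of Miller, Peng and Xu [19]. We keep all near-winners, as in the spanners of Elkin and Neiman [6]. The record-counting argument of Lemma 7 is the one behind Cohen's least-element lists [4]. The triangulation in Section 3.1 is Freudenthal's [7], and path-following for Sperner's lemma goes back to Scarf [22] and Kuhn [17]. A continuous analogue of our walk is Browder's theorem [1]. The sparsification of Label Cover that we use is due to Manurangsi [18].

## 2 Reduction to Stagewise Rounding

Let $\partial U$ be the set of edges with exactly one endpoint in $U$. Write $v\preceq\omega$ if $v$ lies on the path from the root to $\omega$. The natural relaxation is
$$
\begin{aligned}
\min\quad&\textstyle\sum_vp_v\,(c_{j(v)}\cdot x_v)&&\text{(LP)}\\
\text{s.t.}\quad&\textstyle\sum_{v\preceq\omega}x_v(\partial U)\ge1&&\text{for all leaves $\omega$ and all $U$ separating a pair of $D_\omega$,}\\
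&x_v\ge0&&\text{for all }v.
\end{aligned}
$$
It can be solved in polynomial time, using minimum cuts for separation. Call the costs *$\lambda$-comparable* if $c_i(e)\le\lambda c_j(e)$ for all $e$, $i$ and $j$.

**Lemma 1.** *Suppose that an $\alpha$-stagewise rounding can be sampled and evaluated in polynomial time for all $\lambda$-comparable costs on $G$. Then, for instances on $G$ with inflation at most $\lambda$, we can find a feasible solution of expected cost at most $\alpha$ times the optimum of (LP).*

*Proof.* Let $c'_j(e)=\min_{i\ge j}c_i(e)$. Then $c'_1\le\dots\le c'_k\le\lambda c'_1$, so these costs are $\lambda$-comparable. Passing from $c$ to $c'$ does not increase the LP optimum.

Solve (LP) for $c'$, sample the maps once, and set $F_v=\Phi_{j(v)}(x_v)$. Property (a) gives feasibility, and property (b) bounds the expected cost under $c'$.

To return to $c$, suppose that $e\in F_v$ and $c'_{j(v)}(e)=c_i(e)$ with $i>j(v)$. Buy $e$ instead at every level-$i$ descendant of $v$. This preserves feasibility and costs exactly $p_v\,c'_{j(v)}(e)$. □

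From now until Section 5, the costs are $\lambda$-comparable and $\Lambda=\lceil\log\lambda\rceil\ge2$.

## 3 Observations on Scales

A *scale* is a point $a\in\mathbb Z^k$, and scales are ordered coordinatewise. We write $\mathbf e_1,\dots,\mathbf e_k$ for the unit vectors, $\mathbf e_0$ for the zero vector, and $\mathbf 1$ for the all-ones vector. The *spread* of $a$ is $\max a-\min a$, the difference between its largest and smallest coordinates. Define
$$\ell_a(e)=\min_j2^{-a_j}c_j(e),\qquad E^j_a=\{e:\ 2^{-a_j}c_j(e)=\ell_a(e)\}.$$
Thus $E^j_a$ consists of the edges for which stage $j$ is responsible at scale $a$. Let $d_a$ be the shortest-path metric of $\ell_a$, and let $B_a(u,\xi)$ be the closed ball of radius $\xi$ around $u$. An edge *touches* a vertex set if it has an endpoint in it.

**Lemma 2.** **(a)** *If $a\le y$, then $\ell_y\le\ell_a$. If also $y\le a+\mathbf 1$, then $\ell_a\le2\ell_y$. The same holds for the metrics.*

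**(b)** *The sets $E_a^1,\dots,E^k_a$ cover $E$. If $a_j<\max a-\Lambda$, then $E^j_a=\emptyset$.*

**(c)** *If $a\le y$ and $a_j=y_j$, then $E^j_y\subseteq E^j_a$.*

*Proof.* Part (a) and the first claim of (b) follow from the definitions. If $a_j<a_i-\Lambda$, then $2^{-a_j}c_j(e)>2^{-a_i}\lambda c_j(e)\ge2^{-a_i}c_i(e)$, which completes (b). For (c), an edge $e\in E^j_y$ satisfies $2^{-a_j}c_j(e)=\ell_y(e)\le\ell_a(e)\le2^{-a_j}c_j(e)$. □

We measure fractional mass with truncated lengths. Let $\psi(\xi)=0$ for $\xi<1/(2n)$, and $\psi(\xi)=\min\{\xi,1\}$ otherwise. For $r\in\mathbb Z$, put
$$\mu_{j,r}(e)=\psi(2^{-r}c_j(e)).$$
This is non-increasing in $r$, and
$$\sum_{r\in\mathbb Z}2^r\mu_{j,r}(e)\le(\log n+4)\,c_j(e).\tag{3.1}$$
Indeed, the terms with $2^r\le c_j(e)$ sum to at most $2c_j(e)$. At most $\log n+2$ other terms are nonzero, and each equals $c_j(e)$.

**Lemma 3 (Some Stage Can Pay).** *Suppose that $x_1,\dots,x_k$ connect $s$ and $t$, and that $d_y(s,t)>1$. For each $u\in\{s,t\}$, there is a stage $j$ with*
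$$\sum_{e\text{ touching }B_y(u,1)}\mu_{j,y_j}(e)\,x_j(e)\ge\frac1{2k}.$$

*Proof.* Give each edge the length $\tilde\ell(e)=\psi(\ell_y(e))$. A simple path of $\tilde\ell$-length less than $1/2$ has $\ell_y$-length less than $1$: none of its edges was truncated from above, and those rounded to zero have total length less than $1/2$.

For $\xi\in[0,1/2)$, let $U_\xi$ be the set of vertices within $\tilde\ell$-distance $\xi$ of $u$. Then $U_\xi\subseteq B_y(u,1)$, so $U_\xi$ separates $s$ from $t$. An edge $e$ belongs to $\partial U_\xi$ for a set of values $\xi$ of measure at most $\tilde\ell(e)$. Integrating the cut constraints over $\xi$ gives
$$\sum_j\ \sum_{e\text{ touching }B_y(u,1)}\tilde\ell(e)\,x_j(e)\ge\frac12.$$
Since $\tilde\ell(e)\le\mu_{j,y_j}(e)$ for every $j$, the lemma follows. □

### 3.1 Rooms and Doors: A Useful Tool

A *room* is a set of scales $y^0<y^1<\dots<y^k=y^0+\mathbf 1$ in which each step adds a different unit vector. Its *base* is $y^0$. A *facet* is obtained by deleting one point of a room.

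Each facet lies in exactly two rooms. If $y^i$ is deleted with $0<i<k$, the other room exchanges steps $i$ and $i+1$. If $y^0$ is deleted, the other room appends $y^1+\mathbf 1$. If $y^k$ is deleted, it prepends $y^{k-1}-\mathbf 1$. In particular, *the bases of two rooms with a common facet are equal or differ by a unit vector.*

Given a coloring $\chi:\mathbb Z^k\to\{1,\dots,k\}$, a room is *rainbow* if it contains all $k$ colors. A *door* is a facet containing all $k$ colors. A rainbow room repeats exactly one color, so it has exactly two doors.

Let $\chi_0(y)$ be the first index $j$ with $y_j=\min y$. For this coloring, the rainbow rooms form a single corridor along the diagonal.

**Lemma 4.** *The rainbow rooms of $\chi_0$ form one sequence $(R_\tau)_{\tau\in\mathbb Z}$, in which consecutive rooms share a door and $R_{\tau+k}=R_\tau+\mathbf 1$.*

*Proof.* Let $\phi_j(y)=ky_j+j$ and $\phi(y)=\min_j\phi_j(y)$. The minimum is attained at $j=\chi_0(y)$, so $\phi(y)\equiv\chi_0(y)\pmod k$.

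Let $\sigma(\tau)$ be the unique scale with $\tau\le\phi_j(\sigma(\tau))\le\tau+k-1$ for all $j$. Its color is the index $j\equiv\tau\pmod k$, and $\sigma(\tau+1)=\sigma(\tau)+\mathbf e_j$. Hence the sets $R_\tau=\{\sigma(\tau),\dots,\sigma(\tau+k)\}$ are rainbow rooms with the stated properties.

To see that there are no others, let $y^1<\dots<y^k\le y^1+\mathbf 1$ be any door. The values $\phi(y^i)$ are non-decreasing, distinct modulo $k$, and at most $\phi(y^1)+k$. Thus $\phi(y^i)=\tau+i-1$ for some $\tau$.

Fix $j$, and let $y^m$ be the point of color $j$, so that $\phi_j(y^m)=\tau+m-1$. For $i\le m$ we have $\phi_j(y^i)\le\tau+m-1$. For $i>m$ we have $\phi_j(y^i)\le\tau+m-1+k$. In both cases $\phi_j(y^i)\le\phi(y^i)+k-1$. This holds for all $j$, so $y^i=\sigma(\tau+i-1)$. The two rooms containing the door are therefore $R_{\tau-1}$ and $R_\tau$. □

## 4 An Algorithm for Stagewise Rounding

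By Lemma 1, the following result implies Theorem 1.

**Theorem 6 (Main Result for Stagewise Rounding).** *For fixed $k\ge2$ and $\lambda$-comparable costs, there is an $\alpha$-stagewise rounding with $\alpha=O(\Lambda^{k-2}\log\Lambda\cdot\log^3n)$. It can be sampled and evaluated in time polynomial in the input size and $\Lambda$.*

We first choose, at every scale, a few *hubs* near each vertex and a path between each two nearby hubs. A stage buys its part of such a path when enough of its own mass lies near both hubs. Section 4.2 bounds the cost, and Section 4.3 proves connectivity.

### 4.1 Defining the Hubs and Links

**Hubs.** Let $I=2\lceil\log n\rceil+1$. Give each vertex $z$ an independent shift $\delta_z\in\{0,\dots,I\}$, with $\Pr[\delta_z\ge i]=2^{-i}$ for $0\le i\le I$. The same shifts are used at all scales. For a vertex $w$, define
$$M_a(w)=\max_z\big(\delta_z-d_a(w,z)\big),\qquad H_a(w)=\{z:\ \delta_z-d_a(w,z)\ge M_a(w)-28\}.$$
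The *hub* $h_a(w)$ is the first maximizer in a fixed order of the vertices. Finally, set
$$H_a^+(w)=\bigcup_{i=0}^kH_{a+\mathbf e_i}(w),\qquad\rho=4(I+28).$$

**Lemma 5.** **(a)** *If $d_a(u,w)\le14$, then $h_a(u)\in H_a(w)$.*

**(b)** *Every $z\in H_a^+(w)$ has $d_a(w,z)\le\rho/2$.*

*Proof.* For (a), moving from $u$ to $w$ changes each quantity $\delta_z-d_a(\cdot,z)$, and hence their maximum, by at most $14$. For (b), note that $M_y(w)\ge\delta_w\ge0$ at every scale $y$. So $z\in H_y(w)$ implies $d_y(w,z)\le I+28$. Apply this with $y=a+\mathbf e_i$ and use Lemma 2(a). □

A *pair* is a set $Z$ of two distinct vertices, and $d_a(Z)$ is the distance between them. An edge $e$ *supports* $Z$ at scale $a$ if $Z\subseteq H^+_a(w)$ for an endpoint $w$ of $e$. A supported pair has $d_a(Z)\le\rho$.

Call $a$ *tiny* if $\ell_a(e)>\rho$ for every edge $e$. At a tiny scale, $H_a^+(w)=\{w\}$ for all $w$, so no pair is supported. Every scale below a tiny scale is tiny.

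**Links.** Let $\mathcal A$ be the set of scales of spread at most $\Lambda+2$, and let $\mathcal B=\{b\in\mathcal A:\min b=0\}$. Then $|\mathcal B|\le(\Lambda+3)^k$. For each pair $Z$ and each $b\in\mathcal B$, fix an $\ell_b$-shortest path $Q_b(Z)$ between the vertices of $Z$.

Order $\mathcal B$ uniformly at random, independently of the shifts. For $a\in\mathcal A$ with $d_a(Z)\le\rho$, the *link* $P_a(Z)$ is $Q_b(Z)$ for the first $b$ satisfying $\ell_a(Q_b(Z))\le\rho$. Such a $b$ exists, because $\ell_a$ is a multiple of $\ell_b$ for $b=a-(\min a)\mathbf 1$.

**The Rounding.** Given $j$ and $x$, call a pair $Z$ *$j$-heavy at $a$* if
$$\sum_{e\text{ supports }Z\text{ at }a}\mu_{j,a_j}(e)\,x(e)\ge\frac1{2k}.$$
Define
$$\Phi_j(x)=\bigcup_{a\in\mathcal A}\ \ \bigcup_{Z\ j\text{-heavy at }a}\big(P_a(Z)\cap E^j_a\big).\tag{4.1}$$

Let $c_{\min}$ and $c_{\max}$ be the smallest and largest costs over all edges and stages. If $2^{\max a}<c_{\min}/\rho$, then $a$ is tiny. If $2^{\min a}>2nc_{\max}$, then all the weights $\mu_{j,a_j}(e)$ vanish. Only polynomially many scales of $\mathcal A$ remain, so (4.1) can be evaluated in polynomial time.

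### 4.2 Bounding the Cost

A *chain* is a finite increasing sequence of scales. We show that hubs and links change rarely along a chain.

**Lemma 6 (Few Hubs on a Chain).** *Fix a vertex $w$ and a chain $\mathcal C$. The expected number of pairs contained in $H_a^+(w)$ for at least one $a\in\mathcal C$ is $O(\log n)$.*

*Proof.* Let $W_a=\sum_z2^{-d_a(w,z)}$ and $L_a=\lfloor\log W_a\rfloor$. These quantities are not random. They are non-decreasing in $a$, and $0\le L_a\le\log n$.

Suppose that $a\le a'$ and $L_a=L_{a'}=L$. The set
$$Y=\{z:\ \delta_z-d_{a'}(w,z)\ge M_a(w)-28\}$$
contains $H_y(w)$ for every $y$ with $a\le y\le a'$. We claim that $\mathbf E|Y|^2=O(1)$.

For an integer $i\ge0$, let $\mathcal E_i$ be the event $M_a(w)<L-i$. It is impossible when $i\ge L$, so assume $i<L$. The vertices with $d_a(w,z)\le\log n+1$ contribute at least $W_a-\frac12\ge2^{L-1}$ to $W_a$. For each of them, $0<L-i+d_a(w,z)\le I$, and so
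$$\Pr[\delta_z\ge L-i+d_a(w,z)]\ge2^{i-L-1}\,2^{-d_a(w,z)}.$$
By independence, $\Pr[\mathcal E_i]\le\exp(-2^{i-2})$.

Let $N_i$ count the vertices with $\delta_z-d_{a'}(w,z)\ge L-i-28$. We have $\Pr[\delta_z\ge\xi]\le2^{-\xi}$ for every real $\xi$. Hence $N_i$ is a sum of independent indicators with mean at most $2^{i+28-L}W_{a'}\le2^{i+29}$.

Conditioning on $\mathcal E_{i-1}$ imposes a separate upper bound on each shift. It keeps the indicators independent and does not increase their means. Thus the second moment of $N_i$ is $O(4^i)$, with or without this conditioning. If $i$ is the first index for which $\mathcal E_i$ fails, then $|Y|\le N_i$. Therefore
$$\mathbf E|Y|^2\le O(1)+\sum_{i\ge1}\exp(-2^{i-3})\cdot O(4^i)=O(1),$$
as claimed.

Now cut $\mathcal C$ into at most $1+(k+1)\log n$ intervals, on each of which all the values $L_{a+\mathbf e_0},\dots,L_{a+\mathbf e_k}$ are constant. On one interval, every set $H_a^+(w)$ lies in the union of $k+1$ sets $Y_0,\dots,Y_k$ of the above form. The interval contributes at most $(k+1)\sum_i|Y_i|^2$ pairs, which is $O(1)$ in expectation. □

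**Lemma 7 (Few Links on a Chain).** *Fix a pair $Z$ and a chain $\mathcal C\subseteq\mathcal A$. The expected number of distinct links $P_a(Z)$ with $a\in\mathcal C$ is $O(\log\Lambda)$.*

*Proof.* The set of $b$ with $\ell_a(Q_b(Z))\le\rho$ only grows along the chain. List its members in the order in which they enter, breaking ties in a fixed way. The $i$-th member can be selected only if it precedes the first $i-1$ members in the random order. This has probability $1/i$. The sum is at most $1+\ln|\mathcal B|$. □

**Lemma 8.** *For every $j$ and $x$, we have $\mathbf E[c_j(\Phi_j(x))]=O(\Lambda^{k-2}\log\Lambda\cdot\log^3n)\,(c_j\cdot x)$.*

*Proof.* Fix an index $i\ne j$ and an integer $r$. Group the scales $a\in\mathcal A$ with $a_j=r$ by their coordinates other than $i$ and $j$. This partitions them into at most $(2\Lambda+5)^{k-2}$ chains. Let $\mathcal C$ be one of these chains.

If $Z$ is $j$-heavy somewhere on $\mathcal C$, then the edges that support $Z$ somewhere on $\mathcal C$ have total weight $\sum\mu_{j,r}(e)x(e)\ge1/(2k)$. By Lemma 6, each edge supports $O(\log n)$ pairs on $\mathcal C$ in expectation. The expected number of pairs that are $j$-heavy somewhere on $\mathcal C$ is therefore
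$$O(\log n)\sum_e\mu_{j,r}(e)\,x(e).$$
Heaviness depends on the shifts but not on the order of $\mathcal B$. So, conditioned on the shifts, each of these pairs has $O(\log\Lambda)$ links on $\mathcal C$ in expectation, by Lemma 7.

Consider one such link $P$, and let $a$ be the first scale of $\mathcal C$ with $P_a(Z)=P$. By Lemma 2(c), everything bought for this link along $\mathcal C$ lies in $P\cap E^j_a$. Its cost is at most
$$c_j(P\cap E^j_a)=2^r\ell_a(P\cap E_a^j)\le2^r\rho.$$
Summing over the chains and over $r$ gives
$$\mathbf E[c_j(\Phi_j(x))]\le(2\Lambda+5)^{k-2}\cdot O(\rho\log n\log\Lambda)\sum_ex(e)\sum_r2^r\mu_{j,r}(e).$$
Now apply (3.1) and $\rho=O(\log n)$. □

### 4.3 Finding a Path

Fix any outcome of the random choices, and suppose that $x_1,\dots,x_k$ connect $s$ and $t$. In this section, "$j$-heavy" refers to $x_j$. Write $z\sim z'$ if $z$ and $z'$ are in the same component of $\big(V,\bigcup_j\Phi_j(x_j)\big)$. We must show that $s\sim t$.

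**Two Colorings.** Let $X$ be the set of scales $y$ that are not tiny, have spread at most $\Lambda+1$, and satisfy $d_y(s,t)>1$. The first and third conditions imply $c_{\min}/\rho\le2^{\max y}\le nc_{\max}$. Hence $X$ is finite.

We define colorings $\chi_s$ and $\chi_t$. Outside $X$, both equal $\chi_0$. For $y\in X$:

- $\chi_s(y)$ is a stage given by Lemma 3 for $u=s$.
- If $d_y(s,t)\le4$, then $\chi_t(y)=\chi_s(y)$. Otherwise, $\chi_t(y)$ is a stage given by Lemma 3 for $u=t$.

The two colorings agree at every scale with $d_y(s,t)\le4$. At such a scale, $B_y(s,1)\subseteq B_y(t,5)$. So for all $u\in\{s,t\}$ and $y\in X$, the stage $j=\chi_u(y)$ satisfies
$$\sum_{e\text{ touching }B_y(u,5)}\mu_{j,y_j}(e)\,x_j(e)\ge\frac1{2k}.\tag{4.2}$$

Call a room *low* if its base $a$ has $d_a(s,t)>2$.

**Lemma 9 (Rainbow Rooms Buy Whole Links).** *Let $u\in\{s,t\}$, and let $R$ be a low room with base $a$ that is rainbow for $\chi_u$. Then $h_a(u)\sim h_{a+\mathbf e_i}(u)$ for all $i$. If moreover $d_a(s,t)\le4$, then $h_a(s)\sim h_a(t)$.*

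*Proof.* If $a$ is tiny, then all the hubs $h_{a+\mathbf e_i}(u)$ equal $u$, and $d_a(s,t)>\rho>4$. There is nothing to prove.

Otherwise no point $y\in R$ is tiny, and each has $d_y(s,t)\ge d_a(s,t)/2>1$. Let $j$ be any stage with $E^j_a\ne\emptyset$, and take $y\in R$ with $\chi_u(y)=j$.

We claim that $y\in X$. If not, then $y$ has spread greater than $\Lambda+1$, and $j=\chi_0(y)$. This gives
$$a_j\le y_j<\max y-\Lambda-1\le\max a-\Lambda,$$
contradicting Lemma 2(b).

At least one such stage $j$ exists, so $a$ has spread at most $\Lambda+2$. That is, $a\in\mathcal A$. Also, $B_y(u,5)\subseteq B_a(u,10)$ and $\mu_{j,a_j}\ge\mu_{j,y_j}$. By (4.2),
$$\sum_{e\text{ touching }B_a(u,10)}\mu_{j,a_j}(e)\,x_j(e)\ge\frac1{2k}\qquad\text{whenever }E^j_a\ne\emptyset.\tag{4.3}$$

Take any $w\in B_a(u,10)$. By Lemma 5(a), $H_a^+(w)$ contains $h_{a+\mathbf e_i}(u)$ for all $0\le i\le k$. If $d_a(s,t)\le4$, then $w$ is within $d_a$-distance $14$ of both $s$ and $t$, so $H^+_a(w)$ also contains $h_a(s)$ and $h_a(t)$.

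Let $Z$ consist of two hubs that the lemma asserts to be connected. We may assume that they are distinct. We have shown that every edge in (4.3) supports $Z$ at $a$. Hence $Z$ is $j$-heavy at $a$ for every $j$ with $E^j_a\ne\emptyset$. These sets cover $E$, so the stages together buy all of $P_a(Z)$. □

Walks started separately from $s$ and from $t$ could leave the low rooms at different places. The next argument therefore follows a single walk, which may switch between the two colorings several times.

**Lemma 10.** $s\sim t$.

*Proof.* We build a multigraph $\Gamma$. Its nodes are the pairs $(u,R)$, where $u\in\{s,t\}$ and $R$ is a low room that is rainbow for $\chi_u$. If $R$ has base $a$, we *tag* the node with the vertex $h_a(u)$.

Each of the two $\chi_u$-doors of $R$ gives one edge at $(u,R)$. Let $R'$ be the room on the other side of the door.

- If $R'$ is low, the edge joins $(u,R)$ to $(u,R')$. The two bases are equal or differ by a unit vector. Applying Lemma 9 to the room with the smaller base shows that the two tags are related by $\sim$.
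- If $R'$ is not low, its base must be $a+\mathbf e_i$ for some $i\ge1$. Then $d_a(s,t)\le2d_{a+\mathbf e_i}(s,t)\le4$. So $\chi_s$ and $\chi_t$ agree on $R$, and the door is a door for both. The edge joins $(s,R)$ to $(t,R)$. By Lemma 9, the two tags are related by $\sim$.

In each case, the same door defines the same edge at its other endpoint. Thus every node of $\Gamma$ has degree exactly $2$, and all tags in one component of $\Gamma$ are related by $\sim$.

Only finitely many rooms meet $X$. A rainbow room that avoids $X$ is one of the rooms $R_\tau$ of Lemma 4. For large $\tau$, the room $R_\tau$ is not low. For all $\tau$ up to some $\tau_0$, it consists of tiny scales, so it is low and avoids $X$.

Hence $\Gamma$ consists of finitely many nodes together with the two infinite paths
$$\{(s,R_\tau):\tau\le\tau_0\}\qquad\text{and}\qquad\{(t,R_\tau):\tau\le\tau_0\}.$$
All tags on the first path equal $s$, and all tags on the second equal $t$.

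The component containing the first path is infinite and $2$-regular, so it is a path that is infinite in both directions. It therefore has infinitely many further nodes, and must meet the second path. Thus $s\sim t$. □

Lemmas 8 and 10 prove Theorem 6.

(As an aside, the maps $\Phi_j$ depend on neither the scenario tree nor the demands. For $\lambda$-comparable costs, they can be applied to any feasible fractional policy, one stage at a time. Since $\Phi_j(0)=\emptyset$, this also handles demands that must be connected before the last stage.)

## 5 Reduction from Min-Rep

A *Label Cover* instance $\Pi$ has two sets of variables $A$ and $B$, an alphabet $\Sigma$, and a multiset of constraints. Each constraint $f=(a,b)\in A\times B$ comes with a map $\pi_f:\Sigma\to\Sigma$. It is satisfied if the label of $b$ is the image of the label of $a$. The *value* of $\Pi$ is the largest fraction of constraints that one labeling satisfies. The *degree* of $\Pi$ is the largest number of constraints on one variable.

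A set $S\subseteq(A\cup B)\times\Sigma$ *covers* $f=(a,b)$ if it contains $(a,\sigma)$ and $(b,\pi_f(\sigma))$ for some $\sigma$. The *Min-Rep* optimum $\mathsf{rep}(\Pi)$ is the smallest size of a set covering all constraints.

**Theorem 7.** *Fix $k\ge3$. Given a Label Cover instance $\Pi$ of degree at most $q$, where $q\ge2$, we can build an instance of $k$-stage stochastic Steiner tree in time polynomial in $|\Pi|$ and $q$, such that*
$$\mathsf{rep}(\Pi)\le\mathsf{OPT}\le2\,\mathsf{rep}(\Pi)\qquad\text{and}\qquad\log\lambda=\Theta\big(q^{1/(k-2)}\log q\big).$$
*All costs are integers between $1$ and $\lambda^2$.*

*Proof.* Discard variables that occur in no constraint. By König's edge-coloring theorem, we can partition the constraints into classes $1,\dots,q$ so that no two constraints in a class share a variable. Set
$$m=\lceil q^{1/(k-2)}\rceil,\qquad\eta=\frac1{2kq},\qquad K=8kq^2,\qquad\lambda=K^{k^2m}.$$
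Note that $\eta K=4q$.

**The Scenarios.** Give the classes $i$ distinct vectors $(y_{i,2},\dots,y_{i,k-1})\in\{0,\dots,m-1\}^{k-2}$. Put $y_{i,k}=(k-2)(m-1)-\sum_{j=2}^{k-1}y_{i,j}$, so that $0\le y_{i,j}<km$ for all $j$. Define
$$p_{i,1}=1,\qquad p_{i,j}=K^{-(j-1)km-y_{i,j}}\quad(2\le j\le k).$$
These numbers decrease with $j$. They satisfy $\lambda p_{i,j}\ge K$ and $\sum_ip_{i,2}<1$. The vectors $(y_{i,2},\dots,y_{i,k})$ are distinct and have the same sum, so
$$\text{for all }i\ne i'\text{ there is }j\ge2\text{ with }p_{i',j}\ge Kp_{i,j}.\tag{5.1}$$

For each class $i$, the scenario tree has a *branch* consisting of the root and nodes $v_{i,2},\dots,v_{i,k}$, with probabilities $p_{i,2},\dots,p_{i,k}$. The leftover probability at each node goes to an additional path that ends in a leaf with no demand.

**The Graph.** Each edge $e$ has a base price $\theta(e)$ and a last cheap stage. It costs $\theta(e)$ up to that stage, and $\lambda\theta(e)$ afterwards.

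There is a root vertex $r$. For each $(a,\sigma)\in A\times\Sigma$, there is a *label edge* between two vertices $a_\sigma^-$ and $a_\sigma^+$. For each $(b,\tau)\in B\times\Sigma$, there is a label edge between a vertex $b_\tau$ and $r$. Label edges have base price $1$ and last cheap stage $1$.

For each constraint $f=(a,b)$, say of class $i$, add a terminal $t_f$. For every $\sigma$, add one *connector* from $t_f$ to $a^-_\sigma$, and one from $a_\sigma^+$ to $b_{\pi_f(\sigma)}$. Each connector is a new path of $k-1$ edges, numbered $2,\dots,k$. Its edge $j$ has base price $\eta/p_{i,j}$ and last cheap stage $j$.

The leaf $v_{i,k}$ demands the pairs $\{t_f,r\}$ for all $f$ in class $i$. The stated bounds on $\lambda$ and the costs follow from these definitions.

**Upper Bound.** Let $S$ be an optimal cover, and buy its label edges in stage $1$. For each $f$ of class $i$, choose a label $\sigma$ witnessing that $f$ is covered, and take the two connectors of $f$ for $\sigma$. Buy their edges numbered $j$ at $v_{i,j}$. Each such purchase contributes $\eta$ to the objective.

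There are at most $q|A|\le q|S|$ constraints. The total is therefore at most $|S|+2k\eta q|S|=2|S|$.

**Lower Bound.** Take any feasible solution. Let $S$ be the set of labels whose edges are bought somewhere on the $q$ branches. Each of these purchases contributes at least $1$ to the objective. Call a purchase of a connector edge *expensive* if it contributes at least $4q$.

Suppose that branch $i'$ buys all edges of a connector of class $i\ne i'$. Take $j$ from (5.1), and let $j'$ be a stage in which the branch buys edge $j$.

- If $j'\le j$, the purchase contributes $p_{i',j'}\,\eta/p_{i,j}\ge p_{i',j}\,\eta/p_{i,j}\ge\eta K$.
- If $j'>j$, it contributes $\lambda p_{i',j'}\,\eta/p_{i,j}\ge\eta K$.

In both cases it is expensive.

For every expensive purchase on a connector of a constraint $f'$, *mark* the at most $2q$ constraints that share a variable with $f'$. We claim that $S$ covers every unmarked constraint.

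Suppose that $f=(a,b)$, of class $i'$, is not covered. Let $T=\{\pi_f(\sigma):(a,\sigma)\in S\}$ and
$$U=\{t_f\}\ \cup\ \{a^-_\sigma:\sigma\in\Sigma\}\ \cup\ \{a^+_\sigma:\pi_f(\sigma)\in T\}\ \cup\ \{b_\tau:\tau\in T\}.$$
No label edge of $S$, and no connector of $f$, has exactly one end in $U$. A simple path from $t_f$ to $r$ uses connectors in their entirety. So the path bought on branch $i'$ leaves $U$ through a connector of another constraint $f'$. That constraint shares a variable with $f$, and hence belongs to a different class. Its connector carries an expensive purchase, so $f$ is marked. This proves the claim.

Adding two labels per marked constraint turns $S$ into a cover. We add at most $4q$ labels per expensive purchase, so the size of this cover is at most the cost of the solution. □

*Proof of Theorem 3.* For every fixed $\varepsilon>0$, Min-Rep has no polynomial-time $2^{\log^{1-\varepsilon}|\Pi|}$-approximation unless $NP\subseteq DTIME(n^{\operatorname{polylog}n})$ [16, 21]. The reduction of Theorem 7 has polynomial size for any degree, and loses only a factor of $2$. □

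### 5.1 Bounded Inflation

To make $\lambda$ small, we need hard instances of small degree. We use two published results.

- Moshkovitz and Raz [20] reduce a 3SAT formula of size $\nu$, for any $\epsilon_0=\epsilon_0(\nu)>0$, to Label Cover with $\nu^{1+o(1)}\operatorname{poly}(1/\epsilon_0)$ constraints and $\log|\Sigma|\le\operatorname{poly}(1/\epsilon_0)$. The value is $1$ if the formula is satisfiable, and at most $\epsilon_0$ otherwise. The time is polynomial in the size of the output.
- Dinur and Steurer [5, Corollary 1.3] show that the $t$-fold parallel repetition of an instance of value at most $\epsilon_0$ has value at most $(4\epsilon_0)^{t/4}$.

Take $1/\epsilon_0$ to be a sufficiently small power of $\log\nu$, and $t$ a sufficiently large constant. This gives the following statement, which also appears in [5].

**Theorem 8 ([5, 20]).** *For all constants $\beta\in(0,1)$ and $\gamma>0$, 3SAT formulas of large size $\nu$ reduce in polynomial time to Label Cover instances with $\log|\Sigma|\le\log^\beta\nu$. The value is $1$ for satisfiable formulas, and at most $\log^{-\gamma}\nu$ for the others.*

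The next lemma is a version of [18, Lemma 7] that does not assume regularity. We prove it in Appendix A.

**Lemma 11 (Sparsification).** *Given a Label Cover instance $\Pi$ with $M$ constraints and an integer $g\ge1$, we can build an instance $\Pi'$ of degree $O(g\log(2|\Sigma|))$ in randomized time polynomial in $|\Pi|$ and $g$. If $\Pi$ has value $1$, then $\mathsf{rep}(\Pi')\le2M$. If $\Pi$ has value at most $1/(512g^2)$, then $\mathsf{rep}(\Pi')>gM$ with probability at least $2/3$.*

*Proof of Theorem 2.* Let $g=\lceil\log^\gamma\nu\rceil$. Apply Theorem 8 with parameters $\beta$ and $3\gamma$, then Lemma 11, and then Theorem 7. Add pendant unit-cost edges so that $n\ge\nu$. Then $\log n=\Theta(\log\nu)$ and
$$\log\lambda\le(\log\nu)^{(\gamma+\beta)/(k-2)+o(1)}.$$
For a satisfiable formula, $\mathsf{OPT}\le4M$. For an unsatisfiable one, $\mathsf{OPT}>gM$ with probability at least $2/3$. So an algorithm with ratio $o(\log^\gamma\nu)$, even in expectation, would place 3SAT in $BPP$.

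For (a), take $\beta=1/2$. The ratio in (a) is at most $\log\nu$ to the power
$$\Big(\gamma+\frac12\Big)\Big(1-\frac{\varepsilon}{k-2}\Big)+C+o(1).$$
This is less than $\gamma-1$ when $\gamma$ is a sufficiently large constant.

For (b), take $\gamma=k-2-\varepsilon/2$ and $\beta=\varepsilon/4$. Then $\log\lambda=o(\log\nu)$, so all costs are at most $\lambda^2\le n$ for large $\nu$. The ratio in (b) is $o(\log^\gamma\nu)$. □

### 5.2 The Integrality Gap

*Proof of Theorem 4.* Let $|A|=|B|=q\ge2$ and $|\Sigma|=q^3$. For each $(a,b)\in A\times B$, create one constraint with an independent, uniformly random permutation.

Fix a set $S$ of size at most $q^2/8$, and let $S_a$ and $S_b$ be its labels at $a$ and $b$. It covers $(a,b)$ with probability at most $|S_a||S_b|/q^3$. By independence and the AM–GM inequality, it covers all $q^2$ constraints with probability at most
$$\Big(\frac{\sum_a|S_a|\cdot\sum_b|S_b|}{q^5}\Big)^{q^2}\le q^{-q^2}.$$
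There are at most $(2q^4+1)^{q^2/8}<q^{q^2}$ such sets. So some choice of permutations has $\mathsf{rep}(\Pi)>q^2/8$. Apply Theorem 7 to it.

For a fractional solution, buy $q^{-3}$ of every label edge in stage $1$. At $v_{i,j}$, buy $q^{-3}$ of edge $j$ of every connector of class $i$. Each terminal then has $q^3$ edge-disjoint paths to $r$, each of capacity $q^{-3}$. The cost is at most $2q+2k\eta q^2=3q$.

The gap is thus at least $q/24$. Finally, $n=O(q^5)$ and $q=\Theta((\log\lambda/\log\log\lambda)^{k-2})$. □

## 6 Summary and Open Problems

For every fixed $k\ge3$ and explicitly given scenario trees, we have shown that $k-2$ is the correct exponent of $\log\lambda$ for stochastic Steiner tree and Steiner forest with non-uniform inflation. This holds up to factors poly-logarithmic in $n$ and $\log\lambda$, assuming $NP\not\subseteq BPP$.

For polynomially bounded costs, our bounds leave the exponent of $\log n$ between $k-2$ and $k+1$. What is its exact value? It would also be interesting to know whether some ratio $\log^{O(k)}\lambda$ can be achieved with no dependence on $n$. In another direction, Definition 5 makes sense for any monotone requirement. Does stagewise rounding with poly-logarithmic loss exist for higher edge-connectivity, or for group Steiner tree?

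## A Sparsifying Label Cover

*Proof of Lemma 11.* We follow the sampling argument of [18]. Replace each variable by as many copies as it has constraints, so that each side has $M$ copies. Let $d=\lceil8(g\ln|\Sigma|+4)\rceil$ and $q=24d$.

Make $dM$ independent *draws*. A draw selects a uniformly random constraint of $\Pi$, and places it between uniformly random copies of its two variables. Each endpoint of a draw is uniform among the $M$ copies on its side. Delete every draw that has an endpoint occurring in more than $q$ draws. The remaining draws form $\Pi'$.

If $\Pi$ has value $1$, giving every copy the label of its variable yields a cover of size $2M$.

Now suppose that $\Pi$ has value at most $1/(512g^2)$. Fix a set $S$ of at most $gM$ labels on the copies. At most $M/8$ copies have more than $8g$ labels, so a draw meets one of them with probability at most $1/8$.

Let $\zeta$ be the probability that $S$ covers a draw and both its endpoints have at most $8g$ labels. Label each variable of $\Pi$ by choosing a random copy, and then a random label of that copy in $S$ (any label if it has none). In expectation, this satisfies at least a $\zeta/(64g^2)$ fraction of the constraints. Hence $\zeta\le1/8$, and $S$ covers a draw with probability at most $1/4$.

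By Hoeffding's inequality, $S$ covers at least half of the draws with probability at most $e^{-dM/8}$. The number of choices for $S$ is at most
$$\sum_{i\le gM}\binom{2M|\Sigma|}{i}\le|\Sigma|^{gM}\Big(1+\frac1{|\Sigma|}\Big)^{2M|\Sigma|}\le|\Sigma|^{gM}e^{2M}.$$
So, except with probability $e^{-2M}<1/6$, every such $S$ leaves more than half of the draws uncovered.

Each endpoint of a given draw occurs in at most $d$ other draws in expectation. By Markov's inequality, the draw is deleted with probability at most $2d/q=1/12$. A second application shows that at least half of the draws are deleted with probability at most $1/6$.

With probability at least $2/3$, neither bad event occurs. Every set of at most $gM$ labels then fails to cover some surviving draw, so $\mathsf{rep}(\Pi')>gM$. □
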